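# Deferred stakes: the achievable delays in nonparametric sequential change detection

Claude

*Autonomous unpublished manuscript*

## Abstract

E-detectors control false alarms over nonparametric classes of drifting, dependent data. Their delay is usually compared with $\log(1/\alpha)/I$, where $1/\alpha$ is the average run length and $I$ is the smallest Kullback–Leibler divergence from the post-change law to the pre-change class. We show that this benchmark can be far too large unless the change comes early. Let $K\ge I$ be the divergence to the *actual* pre-change law. For a change at time $\nu<1/(2\alpha)$, the optimal delay is
$$\frac{\log \nu}{K}+\frac{\log(1/(\alpha\nu))}{I}+O(1).$$
This follows from a characterization, up to an additive constant, of all delay profiles that e-detectors can achieve. It is a Kraft-type inequality in which the $\ell^1$ norm of the union bound is replaced by the $\ell^{K/I}$ norm. The same theorem covers all procedures that control the probability of a false alarm. Every achievable profile is attained by a constant-memory recursion that saves its capital until a trigger fires. For convex, weakly compact classes, one e-detector attains the displayed delay to first order for all pre- and post-change laws at once. Finally, we show that i.i.d., independent and dependent pre-change models built on the same class have three different first-order delays.

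## 1. Introduction

Consider a stream $X_1,X_2,\dots$ that is meant to obey a constraint, for example that each observation has conditional mean at most $m$. After an unknown changepoint $\nu$ the constraint fails, and we want an alarm soon afterwards. We describe the constraint by a set $\mathcal C$ of distributions. The pre-change class $\mathcal P$ contains every law under which the conditional distribution of each $X_n$ given the past lies in $\mathcal C$. Thus drift and dependence within $\mathcal C$ do not count as a change.

Shin, Ramdas and Rinaldo [19] introduced e-detectors for such problems. An *e-detector* is a nonnegative adapted process $M$ with $\mathbb E M_\tau\le\mathbb E\tau$ for all stopping times $\tau$ and all laws in $\mathcal P$. The alarm time
$$N:=\inf\{n\ge1: M_n\ge1/\alpha\}\tag{1}$$
then has average run length (ARL) at least $1/\alpha$ throughout $\mathcal P$.

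We ask how fast such an alarm can be. Let $\mathbb P_\nu$ be the law under which the observations are independent, with distribution $P\in\mathcal C$ up to time $\nu$ and $Q\notin\mathcal C$ afterwards. The delay at $\nu$ is
$$d_\nu(N):=\mathbb E_\nu[N-\nu\mid N>\nu].$$
Two information numbers are relevant:
$$K:=\mathrm{KL}(Q\|P),\qquad I:=\inf_{R\in\mathcal C}\mathrm{KL}(Q\|R)\le K.$$
A procedure that needs to be valid only under $P$ gathers evidence at rate $K$. A test that is valid throughout $\mathcal P$ gathers it at rate $I$. The ratio $K/I$ is large when a process that was well inside its tolerance region moves just outside it.

We prove that both rates enter the answer. Searching for the changepoint proceeds at rate $K$, certifying that the constraint has failed proceeds at rate $I$, and the two times must be added.

### 1.1 Prior work and our contributions

For known $P$ and $Q$, the optimal worst-case delay is asymptotic to $\log(1/\alpha)/K$ [12, 8]. The mixture Shiryaev–Roberts (e-SR) and CUSUM e-detectors of [19] have delay bounds of order $\log(1/\alpha)$ divided by the growth rate of their baseline increments. Ram and Ramdas [15] proved the lower bound $(1-o(1))\log(1/\alpha)/I$ for general composite classes, and matched it for bounded means. Ramdas [16] showed that the rules (1) are exactly those with $\mathbb P(N\le\tau)\le\alpha\mathbb E\tau$ for all stopping times $\tau$, and explained in [17] why ARL control alone is too weak.

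When the pre-change data are assumed i.i.d., the past reveals $P$. Mei [13] studied procedures whose performance adapts to an unknown pre-change parameter. Saha and Ramdas [18] attain the rate $K$ for late changes in nonparametric models, and Bhattacharyya and Ramdas [1] prove optimality results for conformal martingales. Liu, Prinster and Orabona [10] give a lower bound of order $\log(\nu/\alpha)/K$ under a false alarm probability constraint.

**Limitations of prior work.** The lower bound with $I$ concerns the worst changepoint and the worst pre-change law. It does not say what is possible at a given $P$ and $\nu$. The procedures with rate $K$ rely on a null hypothesis under which the law does not drift, and they are not valid for $\mathcal P$. To our knowledge, the optimal delay at a given $P$ and $\nu$ was unknown even to first order for the two running examples of [19].

**Our contributions.**

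1. We determine all achievable delay profiles $(d_\nu)$ up to an additive constant that is uniform in $\nu$ and $\alpha$ (Theorem 3.1). For e-detectors, the condition is
$$\sum_{\nu<T}e^{-Kd_\nu}\lesssim(\alpha T)^{K/I}\qquad\text{for all }T\le1/(2\alpha).$$
The converse is the main step. It uses null laws that wait for a chance excursion of the data and then prolong it.
2. We deduce the delay formula in the abstract (Corollary 3.2). The optimally tuned e-SR procedure is slower by a factor that approaches $K/I$ for late changes (Proposition 3.4).
3. We construct one e-detector that attains this formula to first order without knowing $P$, $Q$ or $\alpha$, and keeps the minimax worst-case delay (Theorem 4.1).
4. We show that dependence has a first-order price beyond that of drift (Theorem 5.1). In fixed-sample testing between convex classes there is no such price [2].

The ingredients of our procedure are familiar. Confirming a data-suggested hypothesis on fresh observations is sample splitting [4]. Spending an error budget adaptively is the idea of alpha-investing [5]. Chen et al. [3] combine two CUSUM statistics to separate a harmful change from a specified confusing one. Two information numbers also occur in detection–isolation problems [14], where the optimal delay is the maximum of two terms. Here it is their sum.

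### 1.2 Example: a team that improves

One example in [19] monitors a basketball team whose conditional probability of winning is at most $0.49$ before the change, with $\alpha=10^{-3}$. Suppose the team actually wins with probability $0.30$ for 300 games and with probability $0.65$ afterwards. Then $I\approx0.052$ and $K\approx0.260$.

The usual benchmark is $\log(1/\alpha)/I\approx133$ games. Our formula gives about 22 games of search and 23 of certification, with the same false alarm guarantee. These are leading terms only, and the additive constants are not negligible at this value of $\alpha$.

**Paper outline.** Section 2 constructs the procedures and bounds their delay. Section 3 characterizes the achievable delays. Section 4 treats unknown distributions, and Section 5 compares dependence assumptions. Proofs are in the appendices.

## 2. E-detectors with deferred stakes

### 2.1 Problem setup

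The observations take values in a Polish space. The $\sigma$-field $\mathcal F_n$ is generated by $X_1,\dots,X_n$ and any independent randomization used so far, and $\mathcal F_0$ is trivial. We write $\mathcal P(\mathcal C)$ for $\mathcal P$ when the set $\mathcal C$ needs to be specified.

We treat two error criteria together, using the clocked e-processes of [16]. Let $B(0)=0$, and for $n\ge1$ let
$$B(n)=n\quad\text{(the ARL case)},\qquad\text{or}\qquad B(n)=1\quad\text{(the PFA case)}.$$

**Definition 2.1.** A nonnegative adapted process $M$ *has budget $B$* if $\mathbb EM_\tau\le\mathbb EB(\tau)$ for all bounded stopping times $\tau$ and all laws in $\mathcal P$. A rule $N$ is *valid* if it has the form (1) for such a process.

In the ARL case, these processes are the e-detectors, by Fatou's lemma. In the PFA case, the valid rules are exactly those whose probability of a false alarm, $\sup_{\mathcal P}\mathbb P(N<\infty)$, is at most $\alpha$. (Given such a rule, take $M_n=\mathbf 1\{N\le n\}/\alpha$.) Mixtures of processes with budget $B$ have budget $B$.

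Stopping at $N\wedge\tau\wedge n$ and letting $n\to\infty$ shows that a valid rule satisfies
$$\mathbb P(N\le\tau,\ N<\infty)\le\alpha\,\mathbb EB(\tau)\tag{2}$$
for every stopping time $\tau$ and every law in $\mathcal P$.

We assume $\alpha\le1/2$, and put $\mathcal T:=\{T\in\mathbb N:\ T\ge1,\ \alpha B(T)\le1/2\}$. A changepoint $\nu\ge0$ is *in range* if $\nu+1\in\mathcal T$. For such $\nu$, (2) gives $\mathbb P_\nu(N>\nu)\ge1/2$. In the PFA case, every changepoint is in range. In the ARL case some restriction is needed, because a valid rule may always stop by time $\lceil1/\alpha\rceil$.

A *baseline* is a measurable function $L\ge0$ with $\mathbb E_{R}L\le1$ for every $R\in\mathcal C$. The variables $L(X_n)$ are then baseline increments in the sense of [19].

**Assumption 2.2.** We have $0<I<\infty$, the infimum defining $I$ is attained at some $R^*\in\mathcal C$, and some version $L^*$ of $dQ/dR^*$ is a baseline.

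Here $R^*$ is the reverse information projection of $Q$, and $L^*$ is the log-optimal e-variable [6, 9]. The assumption holds for the class of symmetric laws, with $R^*$ the symmetrization of $Q$. The following version of standard duality covers bounded means and many other classes.

**Lemma 2.3.** There is a countable family $\mathcal G$ of bounded continuous functions with the following property. For every nonempty, convex, weakly compact $\mathcal C$ and every $Q$,
$$\sup\{\mathbb E_Qf:\ f\in\mathcal G,\ e^f\text{ is a baseline for }\mathcal C\}=\min_{R\in\mathcal C}\mathrm{KL}(Q\|R).$$
If $Q\notin\mathcal C$ and this value is finite, then Assumption 2.2 holds.

### 2.2 Stakes and triggers

The baseline e-SR statistic is $M_n=L(X_n)(M_{n-1}+1)$. It receives one unit of capital at each step and bets it immediately. We allow the bet to be postponed.

**Proposition 2.4.** Let $L$ be a baseline. Let the *stakes* $\gamma_n\ge0$ be $\mathcal F_{n-1}$-measurable, with $\sum_{i\le n}\gamma_i\le B(n)$ for all $n$. Then
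$$M_0=0,\qquad M_n=L(X_n)\,(M_{n-1}+\gamma_n)\tag{3}$$
has budget $B$.

Any method may be used to choose the stakes, and it needs no guarantee of its own. We use a CUSUM statistic with a score function $f$ and time-varying floors $\omega_0,\omega_1,\ldots\in[0,1]$, which we call the *trigger*. When it reaches 1, it fires and resets, and half of the current savings are staked.

**Algorithm 1 (deferred stakes).** Start with savings $S=0$, trigger $W=0$ and $M=0$. For $n=1,2,\dots$:

1. Add $B(n)-B(n-1)$ to $S$.
2. Set $\gamma_n=S/2$ if the trigger fired at time $n-1$, and $\gamma_n=0$ otherwise. Subtract $\gamma_n$ from $S$.
3. Observe $X_n$, and set $M\leftarrow L(X_n)(M+\gamma_n)$.
4. Set $W\leftarrow e^{f(X_n)}\max\{W,\omega_{n-1}\}$. If $W\ge1$, the trigger *fires at time $n$*, and $W\leftarrow0$.

By Proposition 2.4, the process $M$ has budget $B$ for every choice of $f$ and $(\omega_j)$.

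### 2.3 A nonasymptotic delay bound

For a function $f$ with $0<\mathbb E_Qf<\infty$, put $v(f):=\mathbb E_Q(f^+)^2/(\mathbb E_Qf)^2$. Let $\nu_0:=\lfloor\nu/2\rfloor$ in the ARL case and $\nu_0:=0$ in the PFA case, and put $\Omega_\nu:=\sum_{\nu_0\le j<\nu}\omega_j$.

The next bound allows dependent pre-change data. The delay $d_\nu$ is defined as before, with post-change observations that are i.i.d. from $Q$ and independent of the past.

**Proposition 2.5.** Let $M$ be given by Algorithm 1, where $\mathbb E_Qf$ and $\mathbb E_Q\log L$ are positive and finite. Let $N$ be the rule (1) for a process with budget $B$ that dominates $wM$, where $0<w\le1$. Suppose that the pre-change law lies in $\mathcal P$ and satisfies $\mathbb E[e^{f(X_n)}\mid\mathcal F_{n-1}]\le1$ for all $n$. Then, for every $\nu$ in range,
$$d_\nu(N)\le\frac{\log(1/\omega_\nu)}{\mathbb E_Qf}+\frac{\log\frac1{w\alpha B(\nu+1)}+3+2\Omega_\nu}{\mathbb E_Q\log L}+v(f)+v(\log L).\tag{4}$$

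In the ARL case our default choice is $\omega_j=1/(j+1)$. It has $\Omega_\nu\le(\nu-\nu_0)/(\nu_0+1)\le1$.

## 3. Which delays are achievable?

### 3.1 A Kraft-type characterization

In this section, Assumption 2.2 holds and $P\in\mathcal C$. For results with bounded error we also assume that $Q\ll P$ and that $h:=dQ/dP$ satisfies
$$\mathbb E_Q(\log^+h)^2+\mathbb E_Q(\log^+L^*)^2<\infty.\tag{5}$$
The letter $c$ denotes finite constants that depend only on $(P,Q,\mathcal C)$. They never depend on $\alpha$, $\nu$, $T$ or the rule.

**Theorem 3.1.** Assume (5). There is a constant $c$ such that the following holds for both budgets and all $\alpha\le1/2$. Consider, for numbers $t_\nu\in(-\infty,\infty]$, the condition
$$\sum_{\nu<T}e^{-Kt_\nu}\le\big(\alpha B(T)\big)^{K/I}\qquad\text{for all }T\in\mathcal T.\tag{6}$$

(a) For every valid rule $N$, the numbers $t_\nu=d_\nu(N)+c$ satisfy (6).

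(b) If $(t_\nu)$ satisfies (6), then Algorithm 1 yields a valid rule $N$ with $d_\nu(N)\le t_\nu+c$ for every $\nu$ in range.

To compare this with the usual method, put $x_\nu=e^{-It_\nu}$. Deterministic stakes in (3), with $L=L^*$, guarantee the delay $\log(1/(\alpha\gamma_{\nu+1}))/I+O(1)$. The profiles so obtained are those for which $(x_\nu)_{\nu<T}$ has $\ell^1$ norm at most $\alpha B(T)$. Condition (6) asks only that its $\ell^{K/I}$ norm be at most $\alpha B(T)$. The two conditions agree when $P$ is least favorable, and in particular when the null is simple.

### 3.2 The optimal delay

Define
$$d^*(\nu,\alpha):=\frac{\log(\nu+1)}{K}+\frac1I\log\frac1{\alpha(\nu+1)}.$$

**Corollary 3.2 (ARL case).** Assume (5).

(a) One e-detector, which does not depend on $\alpha$, has $d_\nu(N)\le d^*(\nu,\alpha)+c$ for all $\alpha\le1/2$ and all $\nu$ in range.

(b) Fix any e-detector, any $T\in\mathcal T$ and any $x\ge0$. Among the changepoints with $T/2\le\nu+1\le T$, at most $Te^{-Kx}$ have $d_\nu(N)\le d^*(\nu,\alpha)-c-x$.

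Some exceptions in (b) are unavoidable, since a detector may stake all its savings on a single time.

For $\nu\approx\alpha^{-\beta}$, the optimal delay is asymptotic to $\big(\beta/K+(1-\beta)/I\big)\log(1/\alpha)$. For $\nu$ of the same order as $1/\alpha$, it is $\log(1/\alpha)/K+O(1)$. At such changepoints, validity over all of $\mathcal P$ costs only a bounded number of observations.

**Corollary 3.3 (PFA case).** Assume (5). For every prior $\pi$ on the changepoint with finite Shannon entropy $H(\pi)$, and every $\alpha\le1/2$,
$$\left|\,\inf_{N\text{ valid}}\sum_\nu\pi_\nu d_\nu(N)-\frac{H(\pi)}K-\frac{\log(1/\alpha)}I\,\right|\le c.$$
The constant does not depend on $\pi$.

The mixtures in [19] are designed to imitate the e-SR procedure with the best baseline. The next result shows that this procedure itself misses the optimal delay, so a sharper analysis of it would not close the gap.

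**Proposition 3.4.** Suppose $K<\infty$, and let $N$ be the rule (1) for (3) with $L=L^*$ and $\gamma_n\equiv1$. Then $d_\nu(N)\ge\log(1/\alpha)/I-c$ whenever $\nu+1\le1/(2\alpha)$.

### 3.3 The lower bound under weaker hypotheses

**Proposition 3.5.**

(a) If $K<\infty$, then even without (5), Theorem 3.1(a) holds with any $K'>K$ in place of $K$. The constant then depends on $K'$ as well.

(b) For any $K\le\infty$, every valid rule has $d_\nu(N)\ge I^{-1}\log\frac1{\alpha B(\nu+1)}-c$ for all $\nu$ in range. This requires validity only under the product laws in $\mathcal P$.

(c) Assume (5), and suppose only that $\mathbb P(N\le n)\le\alpha n$ for all $n$ and all laws in $\mathcal P$. Then the ARL case of Theorem 3.1(a) holds with the sum restricted to those $\nu$ with $d_\nu(N)\le T$.

Since $d^*\le\log(1/\alpha)/I$, part (c) extends Corollary 3.2(b), for $T\ge\log(1/\alpha)/I$, to all rules satisfying the fixed-horizon inequality of [17]. There is no extension to ARL control alone, because any rule with false alarm probability at most $1/2$ has infinite ARL.

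## 4. Adapting to unknown distributions using the method of mixtures

The rule in Corollary 3.2(a) uses $P$ and $Q$ to choose $f$ and $L$. Mixing over these choices removes that requirement. The mixture also adapts to pre-change data that drift within an unknown subset $\mathcal C_0$ of $\mathcal C$. We use the convention $1/\infty=0$.

**Theorem 4.1.** Let $\mathcal C$ be convex and weakly compact. There is an e-detector, depending only on $\mathcal C$, for which (a) and (b) hold as $\alpha\to0$ for every $Q\notin\mathcal C$ with $I<\infty$.

(a) Let $\mathcal C_0\subseteq\mathcal C$ be nonempty, convex and weakly compact, and let $K_0:=\min_{P\in\mathcal C_0}\mathrm{KL}(Q\|P)$. Uniformly over pre-change laws in $\mathcal P(\mathcal C_0)$ and over $\nu$ in range,
$$d_\nu(N)\le\frac{\log(\nu+1)}{K_0}+\frac1I\log\frac1{\alpha(\nu+1)}+o(\log(1/\alpha)).$$
In particular, taking $\mathcal C_0=\{P\}$ gives $d_\nu(N)\le d^*(\nu,\alpha)+o(\log(1/\alpha))$ for every $P\in\mathcal C$.

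(b) Lorden's worst-case delay, over all changepoints, histories and laws in $\mathcal P$, is at most $(1+o(1))\log(1/\alpha)/I$.

(c) Conversely, fix such a $Q$, any $P\in\mathcal C$ and $\varepsilon>0$. The number of changepoints with $T/2\le\nu+1\le T$ and $d_\nu(N)\le d^*(\nu,\alpha)-\varepsilon\log(1/\alpha)$ is $o(T)$, uniformly over all e-detectors and all $T\in\mathcal T$.

Applying (c) to the minimizer in $\mathcal C_0$ shows that $K_0$ cannot be improved in (a).

**Bounded random variables.** Let $\mathcal C$ consist of the laws on $[0,1]$ with mean at most $m$. The functions $L_{\lambda,m}(x)=1+\lambda(x/m-1)$, $0<\lambda<1$, are baselines, and $I=\mathrm{KL}_{\inf}(Q;m):=\sup_\lambda\mathbb E_Q\log L_{\lambda,m}$; see [19, Section 5.2]. Use the scores $f=\log L_{\lambda',m'}$, and mix Algorithm 1 over rational $\lambda,\lambda',m'\in(0,1)$.

Suppose that the conditional means before the change happen to stay below an unknown $m_0\in(0,m)$. Then (4) gives the bound in Theorem 4.1(a) with $K_0=\mathrm{KL}_{\inf}(Q;m_0)$. No independence is needed before the change. On a finite grid, each grid point costs constant time per observation, and (4) applies with $w$ equal to its weight.

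## 5. The price of dependence

Let $\mathcal P_{\rm iid}\subseteq\mathcal P_{\rm ind}\subseteq\mathcal P$ consist, respectively, of the i.i.d. laws and the product laws with marginals in $\mathcal C$. Fix $\beta\in(0,1)$ and let $T=\lceil\alpha^{-\beta}\rceil$. For a class $\mathcal P'$, let $V(\mathcal P')$ be the infimum of $\max_{T\le\nu<2T}d_\nu(N)$ over all e-detectors for $\mathcal P'$.

**Theorem 5.1.** Suppose that Assumption 2.2 and (5) hold, and that $I<K$. There is $\beta_0\in(0,1-I/K)$ such that, for $0<\beta<\beta_0$ and as $\alpha\to0$,
$$\frac{V(\mathcal P_{\rm iid})}{\log(1/\alpha)}\to\frac1K,\qquad \frac{V(\mathcal P_{\rm ind})}{\log(1/\alpha)}\to\frac{1-\beta}I,\qquad \frac{V(\mathcal P)}{\log(1/\alpha)}\to\frac\beta K+\frac{1-\beta}I.$$
These limits are strictly increasing from left to right. The first and third hold for every $\beta\in(0,1)$.

The data have the same law in all three problems, and only the validity requirement differs. Under independence, the observations that locate the change can also be used to certify it, so the search term disappears. Under dependence, such reuse saves at most a bounded number of observations.

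## 6. Discussion

### 6.1 Game-theoretic interpretation

In the game described in [19], a skeptic receives one dollar per round to bet against $\mathcal P$. The e-SR skeptic bets each dollar at once, and typically loses it while the data follow $P$. When the change arrives, this skeptic holds $O(1)$ dollars.

The skeptic of Algorithm 1 holds savings of order $\nu$. To protect them, the trigger must fire only $O(1)$ times between $\nu/2$ and $\nu$, and it therefore needs about $\log\nu/K$ observations to react. The remaining factor $1/(\alpha\nu)$ is earned at rate $I$.

The lower bound describes a reply available to reality. It draws from $P$ until a stretch of about $\log\nu/K$ observations resembles $Q$ by chance, and then switches to $R^*$. This law belongs to $\mathcal P$, so a stretch of that length is no evidence against $\mathcal P$. A product law cannot time its switch in this way, which explains Theorem 5.1.

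### 6.2 Future directions

Three questions remain open. We have found the limit for $\mathcal P_{\rm ind}$ only for $\beta<\beta_0$. Adaptation to unknown $P$ and $Q$ is established only to first order. Finally, Assumption 2.2 excludes classes such as the log-concave laws, for which useful e-processes cannot be built from baselines.

## 7. Summary

We have characterized, up to an additive constant, the delays that e-detectors can achieve when the pre-change class allows drift and dependence. The optimal delay is a search time, governed by the actual pre-change law, plus a certification time, governed by the least favorable one. It is attained by changing only the timing of the stakes in the Shiryaev–Roberts recursion.

## References

1. S. Bhattacharyya and A. Ramdas. Optimal distribution-free sequential change detection with conformal martingales. arXiv:2609.27179, 2026.
2. F. Brandão, A. Harrow, J. Lee and Y. Peres. Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements. *IEEE Trans. Inform. Theory*, 2020.
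3. Y.-Z. J. Chen, J. Zuo, V. Veeravalli and D. Towsley. Quickest change detection with confusing change. Preprint, 2024.
4. D. R. Cox. A note on data-splitting for the evaluation of significance levels. *Biometrika*, 1975.
5. D. Foster and R. Stine. α-investing: a procedure for sequential control of expected false discoveries. *J. R. Stat. Soc. B*, 2008.
6. P. Grünwald, R. de Heide and W. Koolen. Safe testing. *J. R. Stat. Soc. B*, 2024.
7. A. Gut. *Stopped Random Walks*, 2nd edition. Springer, 2009.
8. T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory*, 1998.
9. M. Larsson, A. Ramdas and J. Ruf. The numeraire e-variable and reverse information projection. *Ann. Statist.*, 2025.
10. T. Liu, D. Prinster and F. Orabona. Monitoring for shifts at unknown times: parameter-free conditional conformal martingales. arXiv:2610.17343, 2026.
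11. G. Lorden. On excess over the boundary. *Ann. Math. Statist.*, 1970.
12. G. Lorden. Procedures for reacting to a change in distribution. *Ann. Math. Statist.*, 1971.
13. Y. Mei. Sequential change-point detection when unknown parameters are present in the pre-change distribution. *Ann. Statist.*, 2006.
14. I. Nikiforov. A lower bound for the detection/isolation delay in a class of sequential tests. *IEEE Trans. Inform. Theory*, 2003.
15. A. Ram and A. Ramdas. Asymptotically optimal sequential change detection for bounded means. arXiv:2602.05272, 2026.
16. A. Ramdas. Universality of e-detectors for ARL control. arXiv:2608.12660, 2026.
17. A. Ramdas. Why ARL control (alone) can be meaningless in sequential change detection, and a fix. arXiv:2612.19498, 2026.
18. A. Saha and A. Ramdas. Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322, 2026.
19. J. Shin, A. Ramdas and A. Rinaldo. E-detectors: a nonparametric framework for sequential change detection. arXiv:2203.03532, 2022.

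## Appendix A. Main proofs

We use Wald's identity and Ville's inequality. The latter says that a nonnegative supermartingale started at 1 reaches $x$ with probability at most $1/x$. We also use the following.

**Fact A.1.** Let $\xi_1,\xi_2,\dots$ be i.i.d. with mean $\mu\in(0,\infty)$. For $x\ge0$, let $u(x):=\mathbb E\inf\{n\ge1:\xi_1+\dots+\xi_n\ge x\}$. Then:

(i) $u(x)\le x/\mu+\mathbb E(\xi_1^+)^2/\mu^2$, by Lorden's overshoot bound [11] and Wald's identity.

(ii) $u(x)$ is finite, and $u(x)/x\to1/\mu$ as $x\to\infty$ [7, Chapter 3].

### A.1 Proofs for the statements in Section 2

**Proof of Proposition 2.4.** Under any law in $\mathcal P$, we have $\mathbb E[M_n\mid\mathcal F_{n-1}]\le M_{n-1}+\gamma_n$. So $M_n-\sum_{i\le n}\gamma_i$ is a supermartingale started at zero. For bounded $\tau$, this gives $\mathbb EM_\tau\le\mathbb E\sum_{i\le\tau}\gamma_i\le\mathbb EB(\tau)$. ∎

**Proof of Proposition 2.5.** Unrolling step 4, the trigger fires at $n$ if and only if
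$$\omega_j\exp\Big(\sum_{i=j+1}^nf(X_i)\Big)\ge1\tag{7}$$
for some $j<n$ that is at least the previous firing time (or at least 0, if there is none). Call such a $j$ a witness of the firing.

*Firings before the change.* Let $F$ be the number of firings in $[\nu_0,\nu]$. Each of them except the first has a witness in $[\nu_0,\nu)$, and different firings have different witnesses. By Ville's inequality, a given $j$ satisfies (7) for some $n\le\nu$ with probability at most $\omega_j$. Hence $\mathbb EF\le1+\Omega_\nu$. Since $N>\nu$ with probability at least $1/2$,
$$\mathbb E[F\mid N>\nu]\le2+2\Omega_\nu.$$

*The search.* Let $\sigma$ be the first firing after $\nu$. It occurs no later than the first $n>\nu$ for which (7) holds with $j=\nu$. By Fact A.1(i),
$$\mathbb E[\sigma-\nu\mid\mathcal F_\nu]\le\frac{\log(1/\omega_\nu)}{\mathbb E_Qf}+v(f).$$

*The certification.* The capital received at times $\nu_0+1,\dots,\nu+1$ totals at least $B(\nu+1)/2$. Before time $\sigma+1$ it is halved at most $F$ times. Therefore
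$$\gamma_{\sigma+1}\ge s:=B(\nu+1)2^{-F-2},$$
and $M_n\ge s\prod_{i=\sigma+1}^nL(X_i)$ for $n>\sigma$. The observations after $\sigma$ are i.i.d. from $Q$ and independent of $\mathcal F_\sigma$. So Fact A.1(i) gives
$$\mathbb E[(N-\sigma)^+\mid\mathcal F_\nu]\le\frac{\log(1/(w\alpha s))}{\mathbb E_Q\log L}+v(\log L).$$
Add the two bounds, condition on $N>\nu$, and use $(4+2\Omega_\nu)\log2\le3+2\Omega_\nu$. ∎

### A.2 Proofs for the statements in Section 3

**Proof of Theorem 3.1(b).** Put $r=K/I$. Run Algorithm 1 with $f=\log h$, $L=L^*$ and
$$\omega_j=\frac{e^{-Kt_j}}{(\alpha B(j+1))^r}$$
for $j$ in range, and $\omega_j=0$ otherwise. Condition (6) with $T=j+1$ gives $\omega_j\le1$.

For $\nu\ge1$, condition (6) with $T=\nu$ gives $\Omega_\nu\le(B(\nu)/B(\nu_0+1))^r\le2^r$. Also $\Omega_0=0$. Finally,
$$\frac{\log(1/\omega_\nu)}K=t_\nu-\frac1I\log\frac1{\alpha B(\nu+1)}.$$
So (4) with $w=1$ yields $d_\nu\le t_\nu+(3+2^{r+1})/I+v(\log h)+v(\log L^*)$. ∎

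For the lower bounds, when $K<\infty$ we put
$$\rho:=\max\big\{\mathbb E_P\sqrt h,\ \mathbb E_P\sqrt{L^*},\ \mathbb E_{R^*}\sqrt{L^*}\big\}.$$
Then $\rho<1$. Indeed, a nonnegative variable with mean at most 1 whose square root has mean 1 equals 1 almost surely. Since $Q\ll P$ and $Q\ll R^*$, this would force $K=0$ or $I=0$. By change of measure,
$$\mathbb E_Qh^{-1/2}\le\rho,\qquad \mathbb E_Q(L^*)^{-1/2}\le\rho,\qquad \mathbb E_Q(L^*)^{-1}\le1.$$

An e-detector may eventually raise a false alarm with probability one. We therefore discount late alarms by a factor that decays under the null and stays of order one under $Q$. Fix $T\ge1$. In the PFA case let $D_n\equiv1$. In the ARL case let $D_n=1$ for $n\le T$, and
$$D_n:=\min_{T\le j<n}\ \prod_{i=T+1}^j\sqrt{L^*(X_i)}\qquad(n>T).$$

**Lemma A.2.** Let $N$ be valid, and put $\delta:=2\alpha B(T)/(1-\rho)$.

(i) Suppose that a law in $\mathcal P$ satisfies $\mathbb E[\sqrt{L^*(X_n)}\mid\mathcal F_{n-1}]\le\rho$ for all $n>T$. Then $\mathbb E[D_N;N<\infty]\le\delta$ under that law.

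(ii) If $\nu<T$, then $\mathbb E_\nu[\sup_n\log(1/D_n)\mid\mathcal F_\nu]\le1/2$.

*Proof.* The PFA case is immediate, so consider the ARL case.

(i) The process $D$ is predictable and nonincreasing, with values in $[0,1]$. So for $y\in(0,1)$, the number $\tau_y:=\#\{n\ge1:D_n>y\}$ is a stopping time. For finite $N$, we have $D_N>y$ if and only if $N\le\tau_y$. Integrating (2) over $y$ gives
$$\mathbb E[D_N;N<\infty]\le\alpha\sum_{n\ge1}\mathbb ED_n\le\alpha\Big(T+\frac1{1-\rho}\Big)\le\delta.$$

(ii) Under $\mathbb P_\nu$, the process $\prod_{i=T+1}^j1/L^*(X_i)$ is a nonnegative supermartingale independent of $\mathcal F_\nu$. By Ville's inequality, the logarithm of its supremum has mean at most 1. ∎

**Proof of Theorem 3.1(a) and Proposition 3.5(a).** Under (5), set $K'=K$ and $\varepsilon=0$. Otherwise fix $K'>K$, and choose $\varepsilon>0$ small enough that
$$1-(1+\varepsilon)(1-I/K)\ge I/K'.\tag{8}$$
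Inequality (8) also holds in the first case. In both cases, Fact A.1 gives a constant $c_\varepsilon$ such that the walk with steps $\log h(X_i)$ under $Q$ satisfies
$$Ku(x)\le(1+\varepsilon)x+c_\varepsilon\qquad(x\ge0).\tag{9}$$

Fix $T\in\mathcal T$ and let $\Sigma:=\sum_{\nu<T}e^{-K'd_\nu}$. We may assume $\Sigma>0$. Define a prior by $\pi_\nu=e^{-K'd_\nu}/\Sigma$ for $\nu<T$, and $\pi_\nu=0$ otherwise.

Let $\bar{\mathbb P}$ be the joint law of $\nu\sim\pi$ and data from $\mathbb P_\nu$, and let $\tilde{\mathbb P}:=\bar{\mathbb P}(\,\cdot\mid N>\nu)$. Then $\tilde{\mathbb E}Y\le2\bar{\mathbb E}Y$ for all $Y\ge0$. Also $\tilde{\mathbb E}(N-\nu)=\tilde{\mathbb E}d_\nu<\infty$, so
$$H:=\tilde{\mathbb E}\log(1/\pi_\nu)=K'\,\tilde{\mathbb E}(N-\nu)+\log\Sigma.\tag{10}$$

*Step 1: a sequence of null laws.* Put
$$\Lambda_{j,n}:=\prod_{i=j+1}^nh(X_i),\qquad Z_n:=\sum_{j<n}\pi_j\Lambda_{j,n},\qquad \tau_k:=\inf\{n\ge1:Z_n\ge e^k\}\quad(k\ge1).$$
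Let $\mathbb P^{(k)}$ be the law under which $X_n$ has conditional distribution $P$ if $n\le\tau_k$, and $R^*$ otherwise. It lies in $\mathcal P$ and satisfies the hypothesis of Lemma A.2(i).

Under $P^\infty$, the process $Z_n+\sum_{j\ge n}\pi_j$ is a nonnegative martingale started at 1. Hence $P^\infty(\tau_k<\infty)\le e^{-k}$. Let
$$\kappa:=\min\{k\ge1:\tau_k>\nu\},\qquad\theta:=\tau_\kappa\wedge N.$$
Then $\bar{\mathbb P}(\kappa>k)\le e^{-k}$, so $\tilde{\mathbb E}\kappa\le2e/(e-1)<3.2$. For fixed $\nu$, the variable $\kappa$ is $\mathcal F_\nu$-measurable, and $\theta$ is a stopping time that exceeds $\nu$ on $\{N>\nu\}$. Write
$$a:=\tilde{\mathbb E}(\theta-\nu),\qquad b:=\tilde{\mathbb E}(N-\theta).$$

*Step 2: change of measure.* Fix $k$, let $\theta_k:=\tau_k\wedge N$, and fix $1\le t\le n$. We use three facts about measures on $\mathcal F_n$.

- The measure $\sum_{\nu<t}\pi_\nu\mathbb P_\nu$ has density $Z_t$ with respect to $P^t\otimes Q^\infty$.
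- The measure with density $\prod_{i=t+1}^n1/L^*(X_i)$ with respect to $P^t\otimes Q^\infty$ is at most $P^t\otimes(R^*)^\infty$.
- The laws $P^t\otimes(R^*)^\infty$ and $\mathbb P^{(k)}$ agree on subsets of $\{\theta_k=t,\,N=n\}$. This is because, on that event, $\tau_k=t$ if $t<n$, and $\tau_k\ge n$ if $t=n$.

Combining these facts and summing over $t$ and $n$, we obtain
$$\bar{\mathbb E}\left[\frac{D_N}{Z_{\theta_k}\prod_{i=\theta_k+1}^NL^*(X_i)};\ \nu<\theta_k,\ N<\infty\right]\le\mathbb E^{(k)}[D_N;N<\infty]\le\delta.$$
Multiply by $2^{-k}$, sum over $k$, and keep only the term $k=\kappa$ inside the expectation. This gives
$$\tilde{\mathbb E}\left[\frac{2^{-\kappa}D_N}{Z_\theta\prod_{i=\theta+1}^NL^*(X_i)}\right]\le2\delta.$$
By Wald's identity, $\tilde{\mathbb E}\sum_{i=\theta+1}^N\log L^*(X_i)=Ib$. Step 3 shows that $\log Z_\theta$ is integrable. Jensen's inequality, Lemma A.2(ii) and the bound on $\tilde{\mathbb E}\kappa$ therefore yield
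$$\tilde{\mathbb E}\log Z_\theta+Ib\ge\log\frac1{2\delta}-3.\tag{11}$$

*Step 3: the true changepoint dominates the mixture.* On $\{N>\nu\}$, we have $1\le Z_\theta/(\pi_\nu\Lambda_{\nu,\theta})\le\Gamma$, where
$$\Gamma:=\sum_{j\le\nu}\frac{\pi_j}{\pi_\nu}\Lambda_{j,\nu}+\sum_{j>\nu}\frac{\pi_j}{\pi_\nu}\Lambda_{\nu,j}^{-1}.$$
By subadditivity of the square root, and then $\sqrt{\pi_\nu\pi_j}\le(\pi_\nu+\pi_j)/2$,
$$\bar{\mathbb E}\sqrt\Gamma\le\sum_{\nu,j}\sqrt{\pi_\nu\pi_j}\,\rho^{|j-\nu|}\le\frac2{1-\rho}.$$
Thus $\tilde{\mathbb E}\log\Gamma\le2\log\frac4{1-\rho}$. Wald's identity gives $\tilde{\mathbb E}\log\Lambda_{\nu,\theta}=Ka$, so
$$\tilde{\mathbb E}\log Z_\theta\le Ka-H+2\log\frac4{1-\rho}.\tag{12}$$

*Step 4: the time spent at rate $K$ is limited.* For $n>\nu$, we have $Z_n\ge\pi_\nu\Lambda_{\nu,n}$. So $\theta$ is at most the first $n>\nu$ with $\log\Lambda_{\nu,n}\ge\kappa+\log(1/\pi_\nu)$. Conditioning on $\nu$ and $\mathcal F_\nu$, and applying (9),
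$$Ka\le(1+\varepsilon)(H+3.2)+c_\varepsilon.\tag{13}$$

*Step 5: conclusion.* By (11) and (12), $Ka+Ib\ge H+\log(1/\delta)-c_1$ for a constant $c_1$. Subtract $(1-I/K)Ka$ from both sides, and use (13), (8) and $H\ge0$. For another constant $c_2$, we get
$$I(a+b)\ge\frac I{K'}H+\log\frac1\delta-c_2.$$
By (10), $H=K'(a+b)+\log\Sigma$. The terms $I(a+b)$ cancel, leaving $\Sigma\le(e^{c_2}\delta)^{K'/I}$. This is the claim, with $c=\big(c_2+\log\frac2{1-\rho}\big)/I$. ∎

**Proof of Proposition 3.5(b).** We may assume $d_\nu<\infty$. Apply Lemma A.2 with $T=\nu+1$ to the product law $P^\nu\otimes(R^*)^\infty$. For this law, the lemma holds with $\rho=\mathbb E_{R^*}\sqrt{L^*}<1$, whatever the value of $K$. Changing measure gives
$$\mathbb E_\nu\Big[D_N\prod_{i=\nu+1}^N\frac1{L^*(X_i)}\ \Big|\ N>\nu\Big]\le2\delta.$$
By Jensen's inequality and Wald's identity, $Id_\nu+1/2\ge\log(1/(2\delta))$. ∎

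**Proof of Proposition 3.5(c).** Repeat the proof of Theorem 3.1(a) with $D_n=e^{-n/T}$, restricting $\Sigma$ and $\pi$ to those $\nu<T$ with $d_\nu\le T$. The times $\tau_y$ in Lemma A.2(i) are now deterministic. So the hypothesis gives $\mathbb E[D_N;N<\infty]\le\alpha\sum_{n\ge1}e^{-n/T}\le\alpha T$. In place of Lemma A.2(ii), use $\tilde{\mathbb E}\log(1/D_N)=\tilde{\mathbb E}N/T\le2$. ∎

**Proof of Corollary 3.2.** Part (a) is (4) with $f=\log h$, $L=L^*$, $\omega_j=1/(j+1)$ and $w=1$.

For (b), let $c$ be the constant in Theorem 3.1. Each $\nu<T$ with $d_\nu+c\le d^*(T-1,\alpha)-x$ contributes at least $e^{Kx}(\alpha T)^{K/I}/T$ to the sum in (6). So there are at most $Te^{-Kx}$ such $\nu$. For $T/2\le\nu+1\le T$, we have $d^*(\nu,\alpha)\le d^*(T-1,\alpha)+(\log2)/I$. Enlarging $c$ by $(\log 2)/I$ completes the proof. ∎

**Proof of Corollary 3.3.** The numbers $t_\nu=\log(1/\pi_\nu)/K+\log(1/\alpha)/I$ satisfy (6), which gives the upper bound.

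For any valid rule, Theorem 3.1(a) shows that the numbers $y_\nu:=e^{-K(d_\nu+c)}\alpha^{-K/I}$ sum to at most 1. Gibbs' inequality $\sum_\nu\pi_\nu\log(1/y_\nu)\ge H(\pi)$ gives the lower bound. ∎

**Proof of Proposition 3.4.** We may assume $d_\nu<\infty$. On $\{\nu<N<\infty\}$, we have $1/\alpha\le M_N\le\Gamma'\prod_{i=\nu+1}^NL^*(X_i)$, where
$$\Gamma':=\sum_{j\le\nu}\ \prod_{i=j+1}^\nu L^*(X_i)+\sum_{j>\nu}\ \prod_{i=\nu+1}^j\frac1{L^*(X_i)}.$$
As in Step 3 above, $\mathbb E_\nu\sqrt{\Gamma'}\le2/(1-\rho)$. Take logarithms, condition on $N>\nu$, and apply Wald's identity. This gives $\log(1/\alpha)\le Id_\nu+2\log\frac4{1-\rho}$. ∎

## Appendix B. Remaining proofs

### B.1 Proofs of Lemma 2.3 and Theorem 4.1

**Proof of Lemma 2.3.** The Donsker–Varadhan formula, optimized over an additive constant, reads
$$\mathrm{KL}(Q\|R)=\sup_{f}\ \{\mathbb E_Qf+1-\mathbb E_Re^f\},$$
with $f$ ranging over bounded continuous functions. This proves the inequality "$\le$" in the lemma. It also shows that $\mathrm{KL}(Q\|\cdot)$ is weakly lower semicontinuous, so its minimum over $\mathcal C$ is attained.

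The expression in braces is concave in $f$, affine in $R$, and continuous in each. By Sion's minimax theorem,
$$\min_{R\in\mathcal C}\mathrm{KL}(Q\|R)=\sup_f\ \{\mathbb E_Qf+1-z_f\},\qquad z_f:=\max_{R\in\mathcal C}\mathbb E_Re^f.$$
For $\eta>0$, the function $f_\eta:=f-\log z_f-\eta$ satisfies $z_{f_\eta}=e^{-\eta}<1$ and $\mathbb E_Qf_\eta\ge\mathbb E_Qf+1-z_f-\eta$.

Fix a dense sequence $(x_i)$ in the sample space. Let $\mathcal G$ consist of the rational polynomials in finitely many of the functions $\min\{1,\mathrm{dist}(\cdot,x_i)\}$, truncated at integer levels $\pm k$. By the Stone–Weierstrass theorem, $f_\eta$ can be approximated uniformly on any compact set by members of $\mathcal G$ bounded by $\|f_\eta\|_\infty+1$. The family $\mathcal C\cup\{Q\}$ is tight, by Prokhorov's theorem. So some $g\in\mathcal G$ has $z_g\le1$ and $\mathbb E_Qg\ge\mathbb E_Qf_\eta-\eta$. This proves the identity.

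Now suppose that $Q\notin\mathcal C$ and $I<\infty$, and let $R^*$ be a minimizer. Then $I>0$. Take baselines $L_n$ with $\mathbb E_Q\log L_n\to I$, and put $Y_n=L_n/(dQ/dR^*)$. We have $\mathbb E_QY_n\le1$ and $\mathbb E_Q\log Y_n\to0$. Hence the nonnegative variables $Y_n-1-\log Y_n$ tend to zero in $L^1(Q)$, and $Y_n\to1$ $Q$-almost surely along a subsequence.

Let $L^*$ be the lower limit of $L_n$ along this subsequence, set to zero where it is infinite. It is a baseline, by Fatou's lemma. It equals $dQ/dR^*$ $Q$-almost surely, so it is at least $dQ/dR^*$ $R^*$-almost surely. Since $\mathbb E_{R^*}L^*\le1$, it is a version of $dQ/dR^*$. ∎

**Proof of Theorem 4.1.** Consider all pairs $f,g\in\mathcal G$ such that $e^g$ is a baseline for $\mathcal C$. For each pair, take Algorithm 1 with score $f$, baseline $e^g$ and $\omega_j=1/(j+1)$. For each such $g$, also take (3) with $L=e^g$ and $\gamma_n\equiv1$. Mix these countably many e-detectors with fixed positive weights summing to one. The result is an e-detector.

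(a) Fix $\varepsilon>0$. Apply Lemma 2.3 to $\mathcal C_0$ and to $\mathcal C$. This gives $f,g\in\mathcal G$ with positive means under $Q$, such that $e^f$ is a baseline for $\mathcal C_0$, $e^g$ is a baseline for $\mathcal C$, and
$$1/\mathbb E_Qf\le1/K_0+\varepsilon,\qquad 1/\mathbb E_Qg\le1/I+\varepsilon.$$
Proposition 2.5 applies to this component under every law in $\mathcal P(\mathcal C_0)$. The numbers $\log(\nu+1)$ and $\log\frac1{\alpha(\nu+1)}$ are nonnegative and sum to $\log(1/\alpha)$. So the error term is at most $\varepsilon\log(1/\alpha)+O(1)$, uniformly in $\nu$ and in the pre-change law. Since $\varepsilon$ is arbitrary, (a) follows.

(b) Let $w$ be the weight of the component with baseline $e^g$ and $\gamma_n\equiv1$. After any history up to time $\nu$, the mixture at time $n>\nu$ is at least $w\exp\big(\sum_{i=\nu+1}^ng(X_i)\big)$. Now apply Fact A.1(i).

(c) If $K=\infty$, use Proposition 3.5(b). Otherwise choose $K'>K$ with $1/K-1/K'\le\varepsilon/2$. Replacing $K$ by $K'$ lowers $d^*$ by at most $(\varepsilon/2)\log(1/\alpha)$. By Proposition 3.5(a) and the counting argument for Corollary 3.2(b), the number in question is $O(T\alpha^{K'\varepsilon/2})$. ∎

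### B.2 Proof of Theorem 5.1

Write $A=1/\alpha$. Note that $2T\in\mathcal T$ for small $\alpha$.

*Lower bounds, and the class $\mathcal P$.* Theorem 3.1(a) at horizon $2T$ gives
$$T\exp\Big(-K\big(\max_{T\le\nu<2T}d_\nu+c\big)\Big)\le(2\alpha T)^{K/I}.$$
Together with Corollary 3.2(a), this proves the third limit.

An e-detector for $\mathcal P_{\rm iid}$ is also one for $\mathcal P(\{P\})$, and for that class $I=K$. The same display then gives the lower bound in the first limit. The lower bound in the second limit is Proposition 3.5(b).

*A reduction for the upper bounds.* Suppose that $M'$ is an e-detector for the class in question. Suppose also that it reaches $2A$ by time $\nu+\ell$ with $\mathbb P_\nu$-probability tending to one, uniformly in $T\le\nu<2T$.

Average $M'$ with the e-SR statistic based on $L^*$. The resulting rule has $\mathbb P_\nu(N>\nu+\ell\mid N>\nu)\to0$. On $\{N>\nu+\ell\}$, its expected remaining time is $O(\log A)$, by Fact A.1. Hence $V\le\ell+o(\log A)$.

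By Lemma 2.3 applied to $\{P\}$, there are functions $g>0$ with $\log g$ bounded, $\mathbb E_Pg\le1$, and $K_1:=\mathbb E_Q\log g$ arbitrarily close to $K$. For $\eta>0$, put $c_0:=2\eta^2/\|g\|_\infty^2$. By Hoeffding's inequality, an average of $n$ independent variables $g(X_i)$ deviates from its mean by $\eta$ or more in a given direction with probability at most $e^{-c_0n}$.

*The class $\mathcal P_{\rm iid}$.* Let $G$ be the event $T^{-1}\sum_{i\le T}g(X_i)\le1+\eta$, and define
$$M'_n:=\mathbf 1_G\,\min\Big\{2A,\ \sum_{T\le j<n}\ \prod_{i=j+1}^n\frac{g(X_i)}{1+2\eta}\Big\}.$$
Consider a law $R^\infty$ with $R\in\mathcal C$. If $\mathbb E_Rg\le1+2\eta$, then $M'$ is dominated by an e-detector for that law. Otherwise $\mathbb E\sup_nM'_n\le2Ae^{-c_0T}\le1$ for small $\alpha$, and $M'_0=0$. So $M'$ is an e-detector for $\mathcal P_{\rm iid}$.

Under $\mathbb P_\nu$, the probability of $G$ tends to one. By the law of large numbers, the term $j=\nu$ reaches $2A$ within $\ell=\lceil\log A/(K_1-3\eta)\rceil$ steps with probability tending to one. Letting $\eta\to0$ and $K_1\to K$ proves the first limit.

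*The class $\mathcal P_{\rm ind}$.* Fix $g$ with $K_1>I$, and set
$$\eta:=\frac{K_1-I}4,\qquad c_3:=\min\{\eta,c_0\},\qquad\beta_0:=\frac{c_3}{I+c_3}<1-\frac IK.$$
For $\beta<\beta_0$ and $0<\varepsilon<I/2$, put
$$\ell:=\Big\lceil\frac{(1-\beta)\log A}{I-2\varepsilon}\Big\rceil,\qquad z:=e^{\ell(I-\varepsilon)}.$$
Then $z\ge A^{1-\beta}e^{\varepsilon\ell}$ and $Te^{-c_3\ell}\to0$.

Consider the windows $J_j=\{j+1,\dots,j+\ell\}$ for $T\le j<2T$. A window is *flagged* if the average of $g(X_i)$ over it exceeds $1+\eta$. The window $J_j$ *succeeds* if all of the following hold:

1. $\prod_{i\in J_j}L^*(X_i)\ge z$;
2. $\prod_{i\in J_j}g(X_i)\ge e^{\ell(K_1-\eta)}$;
3. no window $J_{j'}$ with $T\le j'\le j-\ell$ is flagged.

Let $M'_n=2A$ if a successful window ends by time $n$, and $M'_n=0$ otherwise.

Fix a law in $\mathcal P_{\rm ind}$. Call a window *high* if the average of $\mathbb Eg(X_i)$ over it exceeds $1+2\eta$, and *low* otherwise. This classification is not random.

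For a low window, independence and the AM–GM inequality give $\mathbb E\prod_ig(X_i)\le e^{2\eta\ell}$. So condition 2 has probability at most $e^{-\ell(I+\eta)}$. For small $\alpha$, the probability that some low window succeeds is therefore at most $Te^{-\ell(I+\eta)}\le1/z$.

A high window is unflagged with probability at most $e^{-c_0\ell}\le1/2$. Split the high windows into $\ell$ groups according to $j$ modulo $\ell$. The windows within a group are disjoint. If the $k$-th window in a group succeeds, then it satisfies condition 1 and its $k-1$ predecessors are unflagged. By independence, this has probability at most $2^{-(k-1)}/z$.

Summing over $k$ and over the groups, and adding the low windows,
$$\mathbb P(\text{some window succeeds})\le\frac{1+2\ell}z\le\frac T{2A}$$
for small $\alpha$, uniformly over $\mathcal P_{\rm ind}$. This event is independent of $\mathcal F_T$, and $M'_n=0$ for $n\le T$. Hence $\mathbb EM'_\tau\le T\,\mathbb P(\tau>T)\le\mathbb E\tau$, so $M'$ is an e-detector for $\mathcal P_{\rm ind}$.

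Under $\mathbb P_\nu$, the window $J_\nu$ satisfies conditions 1 and 2 with probability tending to one, by the law of large numbers. Condition 3 involves only pre-change observations, and it fails with probability at most $Te^{-c_0\ell}\to0$. The reduction gives $V(\mathcal P_{\rm ind})\le\ell+o(\log A)$. Letting $\varepsilon\to0$ proves the second limit.

Finally, $0<\beta<1-I/K$ makes the three limits strictly increasing. ∎
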